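# Stranded Neurons in Two-layer ReLU Networks with Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer ReLU network is trained by gradient flow on $n$ orthogonally separable samples, every neuron is known to align with its class or die, provided the initialization scale $\epsilon$ is at most $e^{-Cn\log n}$. We ask whether such a small scale is needed, and what it pays for. For data drawn from two balls in $\mathbb R^D$, it pays for neuron death. If the balls leave no room for dead neurons, a scale independent of $n$ suffices. If they do leave room, the critical scale is $\exp(-\tilde\Theta(n^{(D-1)/(D+1)}))$. At vanishing scales above it, the neurons that should die stay active forever on a fraction $(A+o(1))(\log\frac1\epsilon)^{-(D+1)/(D-1)}$ of the wrong class, with an explicit constant $A$. We also solve the worst case for unit-norm data with separation $\mu$ and $m$ samples per class. For a neuron initially active on its own class, the optimal bound on the alignment time is $\operatorname{arccosh}(1/\mu)$. There are two sharp thresholds on $\frac1m\log\frac1\epsilon$: $\operatorname{arccosh}(1/\mu)$ for aligning early, and $\operatorname{arccosh}(1/\sqrt\mu)$ for aligning at all.

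## 1 Introduction

From a small initialization, the neurons of a ReLU network rotate toward a few directions before the network starts to fit the data (Maennel et al., 2018). This process is best understood for orthogonally separable data, where inputs are positively correlated within a class and negatively correlated across classes (Phuong and Lampert, 2021; Wang and Pilanci, 2022). For such data, Min, Mallada and Vidal (2024) prove that each neuron has one of two fates. It becomes active on exactly its own class, or it becomes inactive on every sample. The network then splits into two linear networks, which yields convergence, low rank and neural collapse (Min et al., 2025).

Their theorem needs a scale $\epsilon\le e^{-Cn\log n}$, so that the slowest neuron finishes rotating before the fastest one grows. One might expect this condition to be an artifact. Training continues forever, so a slow neuron has unlimited time to catch up. Moreover, on a large random sample most neurons are pushed by many data points at once. We show that neither argument removes the condition. Neurons have a third fate: they can be *stranded* between the other two for the whole of training.

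**Paper contributions:** For data drawn from two balls, we determine the critical value of $\log\frac1\epsilon$ up to a factor $\log n$, and we give an asymptotically exact count of the samples on which a stranded neuron stays active (Theorem 1). For general orthogonally separable data, we find optimal bounds on the alignment time (Theorem 2). For unit-norm data, we find the optimal exponents of the initialization scale (Theorem 3).

**Notations:** We write $\hat x=x/\|x\|$, $\cos(x,x')=\langle\hat x,\hat x'\rangle$, $\mathcal P_w=I-\hat w\hat w^\top$ and $L_\epsilon=\log\frac1\epsilon$. The volume of the unit ball of $\mathbb R^D$ is $\omega_D$. Positive constants $c,C$ may change from line to line. Except in the proof of Lemma 5, which concerns one fixed trajectory, they do not depend on $n$, $\epsilon$ or $t$.

## 2 Preliminaries

### 2.1 Problem setting

We use the setting of Min et al. (2024). The data are $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$, $i\in[n]$, with nonempty classes $\mathcal I_\pm$. Put
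$$z_i=y_ix_i,\qquad x_\pm=\sum_{i\in\mathcal I_\pm}x_i,\qquad N=\max_\pm\|x_\pm\|,\qquad N_{\min}=\min_\pm\|x_\pm\|,$$
and suppose $0<X_{\min}\le\|x_i\|\le X_{\max}$.

**Assumption 1.** For some $\mu\in(0,1)$, $\cos(z_i,z_k)\ge\mu$ for all $i,k$.

The network is $f(x)=\sum_{j=1}^hv_j\sigma(\langle w_j,x\rangle)$, where $\sigma$ is the ReLU. The loss is $\mathcal L=\sum_i\ell(q_i)$ with $q_i=y_if(x_i)$, and either $\ell(q)=e^{-q}$ or $\ell(q)=2\log(1+e^{-q})$. Given a matrix $W_0$ with nonzero columns and signs $s_j$, the initialization is
$$W(0)=\epsilon W_0,\qquad v_j(0)=s_j\|w_j(0)\|.$$

Neuron $j$ *activates* sample $i$ if $\langle w_j,x_i\rangle>0$, and its *own class* is $\mathcal I_{s_j}$. The cones $\mathcal S_+$, $\mathcal S_-$ and $\mathcal S_{\rm dead}$ consist of the vectors that activate exactly $\mathcal I_+$, exactly $\mathcal I_-$, and no sample.

Our statements hold for every *regular* solution of gradient flow. This means a Carathéodory solution with $\sigma'(0)=0$ in which no neuron leaves $\mathcal S_{\rm dead}$. Such solutions exist for all time and satisfy $v_j=s_j\|w_j\|\ne0$ (Min et al., 2024, Section 2.1 and Appendix E). Hence, for almost every $t$,
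$$\dot w_j=s_j\|w_j\|\,g_j,\qquad g_j=\sum_{i:\langle w_j,x_i\rangle>0}\lambda_iz_i,\qquad\lambda_i=-\ell'(q_i)>0.\tag{1}$$

**Definition 1.** Neuron $j$ *aligns* when it enters $\mathcal S_{s_j}$ and *dies* when it enters $\mathcal S_{\rm dead}$. Its *settling time* is
$$t_j^*=\inf\{t:w_j(t)\in\mathcal S_{s_j}\cup\mathcal S_{\rm dead}\}.$$
It is *stranded* if $t^*_j=\infty$. It is *favorable* if it activates a sample of its own class at time $0$.

### 2.2 Settling under small initialization: an overview

**Prior analysis:** While the weights are small, all $\lambda_i$ are close to $1$. Min et al. (2024) observe that a neuron can only gain samples of its own class and lose samples of the other class. They bound the time spent in each activation pattern and sum over patterns. They then choose $\epsilon$ so that the weights stay small for that long.

**What it leaves open:** The argument says nothing about a neuron that is still rotating when the weights become large. An experiment in their Appendix A.2 shows one such neuron late in training. They do not determine whether such a neuron ever settles.

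**Goal of this paper:** We follow these neurons for infinite time, so as to obtain necessary as well as sufficient conditions on $\epsilon$.

## 3 Settling and Stranding in Two-layer ReLU Networks

### 3.1 Main results

We start with random data. Fix $D\ge2$, unit vectors $c_\pm$ and $r\in(0,1)$. Let $B_\pm$ be the closed balls of radius $r$ around $c_\pm$, and assume $\cos(z,z')\ge\mu>0$ for all $z,z'\in B_+\cup(-B_-)$. Class $\mathcal I_\pm$ consists of $m=n/2$ independent uniform samples from $B_\pm$.

The half-space activated by $w$ meets $B_\pm$ exactly when the *depth*
$$d_\pm(w)=\cos(w,c_\pm)+r$$
is positive. Put $b=\frac12\|c_++c_-\|$. If $b<r$, every direction has positive depth in one of the balls. If $b>r$, an open cone of directions misses both. The second case occurs, for example, when $r=1/3$ and the centers are $135^\circ$ apart. Finally, set
$$\chi=\frac{D-1}{D+1},\qquad V_0=\frac{\omega_{D-1}}{(D+1)\,\omega_D}\Big(\frac2r\Big)^{\frac{D+1}2},\qquad A=V_0^{-\frac2{D-1}}\Big(\frac{(D-1)(1-r^2)}2\Big)^{-1/\chi}.$$

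**Theorem 1.** *Fix $W_0$ and the signs. Suppose that no $w_j(0)$ is a positive multiple of $c_{-s_j}$, and that for each sign $s$ some neuron of sign $s$ starts in the cone spanned by $B_s$. There are $C,\epsilon_0>0$ such that the following hold with probability tending to one as $n\to\infty$.*

1. *(Alignment) If $\epsilon\le\epsilon_0$, every neuron with $d_{s_j}(w_j(0))>0$ aligns by time $C/n$. If moreover $b<r$, every neuron aligns by time $C/n$.*

2. *(Death) If $b>r$ and $L_\epsilon\ge Cn^\chi(\log n)^{1-\chi}$, every neuron settles by time $C(\log n/n)^{1-\chi}$.*

3. *(Stranding) Let $b>r$, $L_\epsilon\to\infty$ and $L_\epsilon=o((n/\log n)^\chi)$. Then no neuron whose initial half-space meets one of the balls ever dies. If $d_{-s_j}(w_j(0))>0$ and neuron $j$ never activates its own class, then it is stranded, and*
$$\lim_{t\to\infty}\frac{\#\{i\in\mathcal I_{-s_j}:\langle w_j(t),x_i\rangle>0\}}m=(A+o(1))\,L_\epsilon^{-1/\chi}.\tag{2}$$
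*For each sign, this applies to every neuron that starts in a certain nonempty open cone, which depends only on the balls.*

**The cost of neuron death:** For Gaussian $W_0$ and uniform signs, the hypotheses hold and some neuron starts in that cone with probability at least $1-3e^{-ch}$. Thus, when $b>r$, having every neuron align or die requires a stretched-exponentially small scale even for typical data and initializations. The fraction in (2) does not depend on where the neuron starts or on which loss is used. It decays only as a power of $\log\frac1\epsilon$.

We turn to arbitrary data. Define
$$\tau_1(\mu)=\operatorname{arccosh}\frac1\mu\le\log\frac2\mu,\qquad\tau_2(\mu)=\operatorname{arccosh}\Big(1+\frac{1-\mu}{\mu^2}\Big)\le\log\frac2{\mu^2}.$$
If $w_j(0)\in\mathcal S_{-s_j}$, let $\alpha_j$ be the angle between $w_j(0)$ and $x_{-s_j}$. Otherwise let $\alpha_j=\pi/2$. The condition $\alpha_j>0$ is the nondegeneracy assumption of Min et al. (2024). Put
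$$t_j^{\rm esc}=\frac2{\|x_{-s_j}\|}\log\cot\frac{\alpha_j}2,$$
which is zero for neurons that start outside $\mathcal S_{-s_j}$.

**Theorem 2.** *Let Assumption 1 hold and let $\alpha_j>0$. Set $T_j=\tau_1(\mu)/X_{\min}$ if neuron $j$ is favorable, and $T_j=t_j^{\rm esc}+\tau_2(\mu)/X_{\min}$ otherwise. If $0<\delta\le\frac14\sin\alpha_j$ and*
$$X_{\max}\|W(0)\|_F^2\le\tfrac\delta2\,e^{-2NT_j},$$
*then $t^*_j\le e^\delta T_j$. For every $\mu\in(0,1)$, neither $\tau_1(\mu)$ nor $\tau_2(\mu)$ can be replaced by a smaller number, even as $\epsilon\to0$.*

**Theorem 3.** *Consider unit-norm data that satisfy Assumption 1 and have at most $m$ samples per class.*

1. *(Early alignment) If $\|W(0)\|_F\le\frac13e^{-m\tau_1(\mu)}$, every favorable neuron aligns by time $2\tau_1(\mu)$.*

2. *(Eventual alignment) If $\|W(0)\|_F\le\frac13e^{-m\tau_1(\sqrt\mu)}$, every favorable neuron aligns in finite time.*

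3. *(Sharpness) Let $0<\tau<\tau_1(\mu)$. In some fixed dimension there are such datasets, one for each large $m$, and nonempty open cones $U_+,U_-,U$ with the following property. Suppose $W_0$ has a positive neuron in $U_+$, a negative neuron in $U_-$, and a positive neuron $j$ in $U$. Then $j$ is favorable, and there is $\epsilon_0>0$ such that $t_j^*\ge m^\mu$ for all large $m$ and all $\epsilon\in[e^{-\tau m},\epsilon_0]$. If $\tau<\tau_1(\sqrt\mu)$, the datasets and cones can be chosen so that $t_j^*=\infty$.*

**Three regimes:** For $\epsilon=e^{-\tau m}$ and large $m$, the worst case for a favorable neuron is as follows.

| Exponent | Worst-case behavior |
|---|---|
| $\tau>\operatorname{arccosh}(1/\mu)$ | aligns within a time independent of $m$ |
| $\operatorname{arccosh}(1/\sqrt\mu)<\tau<\operatorname{arccosh}(1/\mu)$ | aligns, but only after time $m^\mu$ |
| $0<\tau<\operatorname{arccosh}(1/\sqrt\mu)$ | never aligns |

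**What stranding affects:** A stranded neuron keeps norm at most $\frac2\mu\|w_j(0)\|$ (Lemma 1), and the loss tends to zero in both of our stranding results. Such a neuron therefore vanishes in the limiting direction of the weights. What fails is the exact splitting into two linear networks, which never takes place.

### 3.2 Comparison with prior work

**Alignment under orthogonally separable data:** The explicit bounds of Min et al. (2024, Appendix C) are
$$t_1=\frac{16\log n}{\min\{\zeta,\xi\}\sqrt\mu X_{\min}},\qquad\epsilon\le h^{-1/2}e^{-4nX_{\max}t_1},$$
where $\zeta,\xi$ are geometric constants. Two signed samples with correlation $\mu$ force $\xi\le\mu^2$. Theorem 2 thus replaces a time of order at least $\mu^{-5/2}\log n$ by one of order $\log\frac2\mu$, apart from the escape time. Xiang and Chakraborty (2026) obtain a time without the factor $\log n$ when the signed signals lie in a narrow cone. Their model also has convolution and noise patches, which we do not treat. Both works give only sufficient conditions on $\epsilon$.

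**Alignment under other data:** Chistikov et al. (2023) track the activation changes of each neuron in regression with correlated inputs. They show that neurons of the wrong sign die, again for $\epsilon\le e^{-Cn\log n}$. Boursier and Flammarion (2025) prove alignment for general data and note that the dependence of their threshold on $n$ and $D$ is unclear. Boursier and Flammarion (2024) give a sufficient scale for a linear data model. We know of no earlier matching lower bound, and of no analogue of (2).

**Other related work:** The monotonicity of activations and the cone $K$ used below come from Min et al. (2024). For linear classifiers, the fact that non-support samples receive a finite total gradient weight goes back to Soudry et al. (2018). Lemma 4 is a version for ReLU networks that is uniform in $n$ and $\epsilon$. The margin estimate in Lemma 5 follows the approach of Ji and Telgarsky (2019) and Lyu and Li (2020). The depth $(\log n/n)^{2/(D+1)}$ is familiar from random approximation of convex bodies (Dümbgen and Walther, 1996).

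### 3.3 Proof sketch

**A clock for each sample:** By (1), the total effect that sample $i$ can have on a neuron is measured by its *clock* $\Lambda_i(t)=\int_0^t\lambda_i$. A Pythagorean inequality bounds how far the clocks can advance before a neuron settles (Lemma 2). Activation patterns need not be counted.

**Clocks that stop:** The fastest neurons of class $s$ become large at time about $L_\epsilon/\|x_s\|$. If a sample is classified more confidently than a fixed fraction of its class, its weight then decays at an integrable rate (Lemma 4). Its clock therefore stops near $L_\epsilon/\|x_s\|$.

**Why dying is slow:** A dying neuron activates a cap of depth $d$ in the wrong ball, and only the samples in this cap push it. Hence $\dot d\approx-cm\lambda d^{(D+1)/2}$. This equation does not reach zero in finite time, and the clocks of the samples in the cap stop. The final depth is of order $L_\epsilon^{-2/(D-1)}$. The neuron can die only if a cap of that depth contains no sample.

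## 4 Conclusion

A very small initialization is necessary for every neuron to align or die, both in the worst case and for a simple random model. In the random model, the cost comes from the neurons that have to die. Theorem 1 leaves a factor $\log n$ between its two conditions. The exact exponents of Theorem 3 concern favorable neurons, and the corresponding exponents for the other neurons remain open.

## Appendix A: Auxiliary Lemmas

Flipping all labels and signs leaves (1) unchanged. We therefore state and prove facts about single neurons for $s_j=+1$, and often drop the index $j$.

Let $K$ be the convex cone generated by the $z_i$. Expanding inner products shows that $\cos(u,u')\ge\mu$ for all nonzero $u,u'\in K$. It also gives
$$\Big\|\sum a_iz_i\Big\|\ge\sqrt\mu X_{\min}\sum a_i\quad(a_i\ge0),\qquad\Big\|\sum a_iz_i\Big\|\le\Big\|\sum a'_iz_i\Big\|\quad(|a_i|\le a'_i).\tag{3}$$

For both losses, $\lambda_i$ lies between $1$ and $e^{-q_i}$. On every half-line $q\ge-C$, the functions $\ell(q)$, $-\ell'(q)$ and $e^{-q}$ agree up to constant factors. Also $-\ell'(q)/\ell(q)\to1$ as $q\to\infty$. We write $\lambda_{\min}=\min_i\lambda_i$.

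### A.1 Geometry of one trajectory

**Lemma 1.** *Let $w$ be a positive neuron.*

- *(a) For every $u\in K$, $\langle w,u\rangle$ is nondecreasing. Thus $w$ never loses a positive sample or gains a negative one, never leaves $\mathcal S_+$, and never enters $\mathcal S_-$ from outside.*
- *(b) If $w(t)\notin\mathcal S_+$, then $\|w(t)\|\le\frac2\mu\|w(0)\|$.*

*Moreover, $q_i(t)\ge-4\mu^{-2}X_{\max}\|W(0)\|_F^2$ for all $i$ and $t$.*

*Proof.* By (1), the increments of $w$ lie in $K$, which gives (a). If $w(t)\notin\mathcal S_+$, then $\langle w(t),\hat z_i\rangle\le0$ for some $i$. Hence
$$\mu\|w(t)-w(0)\|\le\langle w(t)-w(0),\hat z_i\rangle\le\|w(0)\|,$$
which gives (b). Aligned neurons contribute nonnegatively to every $q_i$, and (b) bounds the contribution of the others. ∎

**Lemma 2.** *Let $w$ be a positive neuron and let $t_0<t_1$.*

- *(a) Suppose $w(t_0)$ activates $a\in\mathcal I_+$, and $\langle w(t_1),u\rangle\le0$ for a unit vector $u\in K$. Then $\|x_a\|\int_{t_0}^{t_1}\lambda_a\le\tau_1(\cos(x_a,u))\le\tau_1(\mu)$.*
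- *(b) Suppose $w(t_0)\notin\mathcal S_-$ and $w(t_1)\notin\mathcal S_+\cup\mathcal S_{\rm dead}$. Then $X_{\min}\int_{t_0}^{t_1}\lambda_{\min}\le\tau_2(\mu)$ and $\int_{t_0}^{t_1}\|g\|\le\sqrt2/\mu$.*

*Proof.* (a) Let $\nu=\cos(x_a,u)$. Since $a$ stays active, $\nu<1$. Put
$$s(t)=\|x_a\|\int_{t_0}^t\lambda_a\|w\|,\qquad S=s(t_1),\qquad\tilde w=w-s\hat x_a.$$
The increments of $\tilde w$ lie in $K$. So on $[t_0,t_1]$ we have $\langle\tilde w,\hat x_a\rangle\ge0$ and $\langle\tilde w,u\rangle\le\langle\tilde w(t_1),u\rangle\le-\nu S$. Pairing $\tilde w$ with $\nu\hat x_a-u$, which has norm $\sqrt{1-\nu^2}$, gives
$$\|\tilde w\|\ge H:=\nu S/\sqrt{1-\nu^2}.$$
Hence $\|w\|^2\ge H^2+s^2$, and
$$\|x_a\|\int_{t_0}^{t_1}\lambda_a=\int_0^S\frac{ds}{\|w\|}\le\operatorname{arcsinh}\frac SH=\tau_1(\nu).$$

(b) The hypotheses provide $u_0,u_1\in\{\hat z_i\}$ with $\langle w(t_0),u_0\rangle\ge0\ge\langle w(t_1),u_1\rangle$. Note that $\|u_0-u_1\|\le\sqrt{2-2\mu}$.

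Let $\bar t$ be the infimum of the times in $[t_0,t_1]$ at which a positive sample is active, with $\bar t=t_1$ if there is none. By regularity, the neuron is not dead anywhere on $[t_0,t_1]$. By Lemma 1(a), one negative sample $i_-$ is active throughout $[t_0,\bar t)$, and one positive sample $i_+$ is active throughout $(\bar t,t_1]$. If either interval is empty, we ignore it. Define the signed quantity $s(t)=X_{\min}\int_{\bar t}^t\lambda_{\min}\|w\|$, and put
$$\tilde w=w-s\hat z_{i_-}\ \text{ before }\bar t,\qquad\tilde w=w-s\hat z_{i_+}\ \text{ after }\bar t.$$

The path $\tilde w$ is continuous with increments in $K$. Before $\bar t$ we have $s\le0$ and $\langle\tilde w,\hat z_{i_-}\rangle\le\langle w(\bar t),\hat z_{i_-}\rangle\le0$. After $\bar t$ we have $s\ge0$ and $\langle\tilde w,\hat z_{i_+}\rangle\ge0$. In both cases $\|w\|^2\ge\|\tilde w\|^2+s^2$. Furthermore,
$$\langle\tilde w,u_0\rangle\ge\langle\tilde w(t_0),u_0\rangle\ge-\mu s(t_0),\qquad\langle\tilde w,u_1\rangle\le\langle\tilde w(t_1),u_1\rangle\le-\mu s(t_1).$$
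With $S=s(t_1)-s(t_0)$, subtracting gives $\|\tilde w\|\ge H:=\mu S/\sqrt{2-2\mu}$. Therefore
$$X_{\min}\int_{t_0}^{t_1}\lambda_{\min}\le\int_{s(t_0)}^{s(t_1)}\frac{ds}{\sqrt{H^2+s^2}}\le2\operatorname{arcsinh}\frac S{2H}=\tau_2(\mu).$$

For the last claim, let $s\in[0,S]$ instead denote arc length along $w$. Then $\langle w,u_0\rangle\ge\mu s$ and $\langle w,u_1\rangle\le-\mu(S-s)$, so $\|w\|\ge\mu S/\sqrt2$. Thus $\int\|g\|\,dt=\int ds/\|w\|\le\sqrt2/\mu$. ∎

### A.2 How long the clocks run

**Lemma 3.** *Let $0<\delta\le\frac14$, $T>0$ and $X_{\max}\|W(0)\|_F^2\le\frac\delta2e^{-2NT}$. There is $t_T\in[T,e^\delta T]$ such that $e^{-\delta}\le\lambda_i\le e^\delta$ on $[0,t_T]$ for all $i$, and*
$$\int_{t_0}^{t_T}\lambda_{\min}\ge T-t_0\qquad(0\le t_0\le T).$$
*If also $\delta\le\frac14\sin\alpha_j$ and $t_j^{\rm esc}\le T$, then $w_j(t_j^{\rm esc})\notin\mathcal S_{-s_j}$.*

*Proof.* Let $R=X_{\max}\|W\|_F^2$. Then $|q_i|\le R$, so $e^{-R}\le\lambda_i\le e^R$. Only samples of its own class can increase a neuron's norm, so (3) gives $\dot R\le2Ne^RR$. While $R\le\delta$,
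$$\frac d{dt}(\log R-2R)\le2Ne^R(1-2R)\le2Ne^{-R}.$$
Put $\Theta(t)=\int_0^te^{-R}$. If $R$ first reaches $\delta$ at time $t$, then
$$2N\Theta(t)\ge\log\frac\delta{R(0)}-2\delta>2NT.$$
So $\Theta$ reaches $T$ before $R$ reaches $\delta$. Define $t_T$ by $\Theta(t_T)=T$. The first claims follow from $e^{-\delta}\le\dot\Theta\le\min\{1,\lambda_{\min}\}$ on $[0,t_T]$.

Now let a positive neuron start in $\mathcal S_-$, and let $\psi$ be its angle with $x_-$. While it is in $\mathcal S_-$ and $t\le t_T$, we have $\psi<\pi/2$, and (3) gives $\|g+x_-\|\le2\delta\|x_-\|$. Since $\frac d{dt}\hat w=\mathcal P_wg$,
$$\dot\psi\ge\|x_-\|(\sin\psi-2\delta).$$
Thus $\psi$ increases from $\alpha_j$, and $\dot\psi\ge\frac12\|x_-\|\sin\psi$. Equivalently, $\log\tan(\psi/2)$ grows at rate at least $\frac12\|x_-\|$. If the neuron were still in $\mathcal S_-$ at time $t_j^{\rm esc}$, we would have $\psi\ge\pi/2$, a contradiction. ∎

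### A.3 When the clocks stop

Call neuron $j$ a *leader* if $\cos(s_jw_j(0),z_i)\ge\mu/2$ for all $i$. Call a sample $a\in\mathcal I_s$ *$(\rho,\kappa)$-shielded* if some $Q\subset\mathcal I_s$ with $|Q|\ge\kappa n$ has a mean $\bar x_Q$ satisfying
$$\langle x_i,x_a\rangle\ge\rho\,\langle x_i,\bar x_Q\rangle\qquad\text{for all }i\in\mathcal I_s.$$

**Lemma 4.** *Fix $\mu$, $X_{\min}$, $X_{\max}$, $W_0$, $\kappa>0$, $\delta\in(0,\frac14]$ and $0<\rho'<\rho$. There are $C,\epsilon_0>0$, depending only on these, such that the following holds. If each sign has a leader and $\epsilon\le\epsilon_0$, then every $(\rho,\kappa)$-shielded sample $a$ satisfies*
$$\lambda_a(t)\le\bar\lambda(t):=\min\Big\{e^\delta,\ C\big(n(t-\bar T)_+\big)^{-\rho'}\Big\},\qquad\bar T=\frac{e^\delta(L_\epsilon+C)}{N_{\min}}.$$
*In particular, $\int_0^t\bar\lambda$ is at most $e^\delta\bar T+C/n$ if $\rho'>1$, and at most $e^\delta\bar T+Cn^{-\rho'}t^{1-\rho'}$ if $\rho'<1$.*

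*Proof.* By Lemma 1, $q_i\ge-\delta$ for small $\epsilon$, so $\lambda_i\le e^\delta$ at all times.

*Decay of the loss.* Let $M_+=\sum_{s_j=1}\|w_j\|^2$. While $X_{\max}M_+\le\delta$, every positive sample has $q_i\le\delta$ and hence $\lambda_i\ge e^{-\delta}$. A positive leader $w$ stays in $\mathcal S_+$. So $\phi=\langle w,\hat x_+\rangle$ satisfies $\phi(0)\ge c\epsilon$ and, during this period, $\dot\phi\ge e^{-\delta}\|x_+\|\phi$. Hence $X_{\max}M_+$ reaches $\delta$ by time $\bar T$.

Unaligned neurons contribute at most $C\epsilon^2$ to $M_+$, and the norm of an aligned neuron never decreases. So after $\bar T$ the aligned positive neurons have total squared norm at least $\delta/(2X_{\max})$. The same holds for the negative ones. By (3), for almost every $t>\bar T$,
$$-\dot{\mathcal L}\ge\sum_j\|\dot w_j\|^2\ge c\Big(\sum_i\lambda_i\Big)^2\ge c\mathcal L^2.$$
Hence $\mathcal L(t)\le C/(t-\bar T)$.

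*Comparison of margins.* Let $a\in\mathcal I_+$ be shielded by $Q$. We claim that
$$q_a-\frac{\rho'}{|Q|}\sum_{i\in Q}q_i\ge-C\epsilon^2.\tag{4}$$
Unaligned neurons contribute $O(\epsilon^2)$ to the left side, and aligned negative neurons contribute zero. An aligned positive neuron contributes $\|w\|\langle w,x_a-\rho'\bar x_Q\rangle$.

Write such a neuron as $w=w(t^*_j)+k$. Here $\|w(t_j^*)\|\le C\epsilon$ by Lemma 1(b) and continuity, and $k$ is a nonnegative combination of positive samples. Shielding gives
$$\langle w,x_a-\rho'\bar x_Q\rangle\ge(\rho-\rho')\langle k,\bar x_Q\rangle-C\epsilon\ge c\|k\|-C\epsilon.$$
The left side can be negative only if $\|w\|\le C\epsilon$. This proves (4).

By (4) and Jensen's inequality,
$$\lambda_a\le Ce^{-q_a}\le C\Big(\frac1{|Q|}\sum_{i\in Q}e^{-q_i}\Big)^{\rho'}\le C\Big(\frac{\mathcal L}n\Big)^{\rho'}.$$
Inserting the bound on $\mathcal L$ and integrating finishes the proof. ∎

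## Appendix B: Proof of Theorem 1

Put $p=(D+1)/2$ and $d_n=(\log n/n)^{1/p}$, so that $\chi=1-1/p$. We may take $X_{\min}=1-r$ and $X_{\max}=1+r$. Then $N\le n$, and each sign has a leader by hypothesis.

### B.1 Preliminary estimates

**Sampling.** A cap of small depth $d$ contains a fraction
$$V(d)=\frac{\omega_{D-1}}{\omega_D}\int_0^{d/r}(2s-s^2)^{\frac{D-1}2}\,ds=(1+O(d))\,V_0d^p$$
of the volume of a ball.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Let $P_m$ be the empirical measure of $m$ independent samples from a distribution $P$ on $\mathbb R^D$. With probability at least $1-1/m$, every affine half-space $G$ satisfies
$$|P_m(G)-P(G)|\le C_D\Big(\sqrt{P(G)\tfrac{\log m}m}+\tfrac{\log m}m\Big).\tag{5}$$

We work on an event of probability $1-o(1)$ on which (5) holds for both classes and $x_\pm/m=c_\pm+o(1)$. On this event:

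- every $w$ with $d_\pm(w)\ge Cd_n$ activates at least $cn\,d_\pm(w)^p$ samples;
- $N$ and $N_{\min}$ equal $(1+o(1))m$;
- the angles $\alpha_j$ are bounded below, so $t_j^{\rm esc}\le C/n$.

Below, $\delta$ is a small constant with $\delta\le\frac14\min_j\sin\alpha_j$.

**Small depths are monotone.** For a positive neuron,
$$\dot d_\pm=\langle g,\mathcal P_wc_\pm\rangle=\langle g,c_\pm+r\hat w\rangle-d_\pm\langle g,\hat w\rangle.\tag{6}$$
Since $c_\pm+r\hat w\in B_\pm$, we have $\pm\langle g,c_\pm+r\hat w\rangle\ge\mu(1-r)\|g\|$. With $d_0=\mu(1-r)/2$, this gives
$$\pm\dot d_\pm\ge d_0\|g\|\qquad\text{whenever }|d_\pm|\le d_0.\tag{7}$$

**Little time is spent at large depth.** Suppose Lemma 3 applies with horizon $T$. On $[0,T]$, (3) shows that $\|g\|$ is at least $c$ times the number of active samples. For each fixed $d_1>0$ we then have
$$\big|\{t\le\min(T,t_j^*):\max(d_+,d_-)\ge d_1\}\big|\le C(d_1)/n.\tag{8}$$
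Indeed, $t_j^{\rm esc}\le C/n$. After that time $\|g\|\ge c(d_1)n$ on this set, while $\int\|g\|\le\sqrt2/\mu$ by Lemma 2(b).

### B.2 Proof of alignment and death

*Part 1.* If $d_+(w(0))>0$, then (7) gives $d_+\ge\min\{d_+(w(0)),d_0\}$ at all times. If $b<r$, then $\max(d_+,d_-)\ge r-b$ for every direction. In either case the neuron cannot die, and $\max(d_+,d_-)\ge d_1$ for a fixed $d_1>0$.

Since $N\le n$, Lemma 3 applies with $T=2C(d_1)/n$ once $\epsilon$ is below a constant. Then (8) gives $t_j^*\le C(d_1)/n$.

*Part 2.* Suppose Lemma 3 applies with horizon $T$. An unsettled neuron activates at least one sample, so $\|g\|\ge c$ and $\max(d_+,d_-)>0$. By (7), each of $d_+$ and $d_-$ crosses $(0,d_0)$ at most once. While the neuron is unsettled, it does so at speed at least $c$, and at speed at least $cnd^p$ at depths $d\ge Cd_n$. Together with (8) for $d_1=d_0$, this yields
$$\min(T,t_j^*)\le\frac Cn+Cd_n+C\int_{d_n}^\infty\frac{ds}{ns^p}\le C_1d_n.$$
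Take $T=2C_1d_n$. Lemma 3 applies as soon as $L_\epsilon\ge Cnd_n=Cn^\chi(\log n)^{1-\chi}$. ∎

### B.3 Proof of stranding

Let $b>r$. Write $r=\sin\theta$, and let $\varphi$ be the angle between the centers. Separation gives $\varphi>\frac\pi2+2\theta$, while $b=\cos\frac\varphi2>r$ gives $\varphi<\pi-2\theta$. Hence $\theta<\pi/8$, and so $r<\frac12$.

**Shallow caps are shielded.** If $d_-(w)=0$, the boundary of the half-space touches $B_-$ at $x_0=c_-+r\hat w$. This tangent point satisfies $\|x_0\|^2=\langle x_0,c_-\rangle=1-r^2$. Let $x_*=(1-r)c_-$ be the point of $B_-$ closest to the origin. Then
$$\langle c_-,x_0-x_*\rangle=r(1-r),\qquad\|x_0-x_*\|^2=2r^2(1-r).$$
So for every $x\in B_-$,
$$\langle x,x_0-x_*\rangle\ge r(1-r)-r^2\sqrt{2(1-r)}>0,$$
where the last inequality uses $r<\frac12$.

By compactness, there is $\rho>1$ such that $\langle x,x'\rangle\ge\rho\langle x,x''\rangle$ for all $x\in B_-$, all $x'$ near the set of tangent points, and all $x''$ near $x_*$. Let $Q$ consist of the samples in a small fixed cap of $B_-$ around $x_*$. By (5), $|Q|\ge\kappa n$ for a constant $\kappa>0$. As $d_-(w)\downarrow0$, the activated cap shrinks uniformly to a tangent point. Hence every negative sample activated at a sufficiently small depth is $(\rho,\kappa)$-shielded. Fix $\rho'\in(1,\rho)$.

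**The depth equation.** Consider a positive neuron with $d_-(w(0))>0$ that never activates a positive sample, and write $d=d_-$. Take $\delta$ with $e^{6\delta}<2$. Choose a constant $0<d_1<\min\{d_0,d(w(0))\}$ such that, whenever $0<d\le d_1$:

- every activated negative sample is shielded;
- $V(d)$ is within a factor $e^\delta$ of $V_0d^p$;
- for every activated $x\in B_-$, $\langle x,\mathcal P_wc_-\rangle$ is within a factor $e^\delta$ of $1-r^2$.

The last condition can be met because $x$ and $\mathcal P_wc_-=c_-+(r-d)\hat w$ approach the same tangent point as $d\downarrow0$.

Put $k=(p-1)(1-r^2)V_0$ and $\underline d=(2kL_\epsilon)^{-1/(p-1)}$. The assumptions on $L_\epsilon$ say that $\underline d\to0$ and $\underline d/d_n\to\infty$. By (5), for large $n$ and all $d\in[\underline d,d_1]$, the number of activated samples is within a factor $e^{2\delta}$ of $mV_0d^p$. On this range, (6) and Lemma 4 show that $\Phi=d^{1-p}$ satisfies
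$$e^{-3\delta}km\,\lambda_{\min}\le\dot\Phi\le e^{3\delta}km\,\bar\lambda.\tag{9}$$

By (7), once $d$ falls to $d_1$ it does not increase again. Lemma 4 gives $m\int_0^\infty\bar\lambda\le e^{3\delta}L_\epsilon+C$. So, up to the first time that $d=\underline d$,
$$\Phi\le e^{6\delta}kL_\epsilon+C.$$
For large $n$, the right side is less than $2kL_\epsilon=\underline d^{\,1-p}$. Hence $d$ never reaches $\underline d$, and the bound holds at all times. The neuron always activates negative samples, so it is stranded.

For the reverse bound, Lemma 3 applies with $T=(L_\epsilon-C)/N\ge e^{-\delta}(L_\epsilon-C)/m$. By (8), $d$ falls to $d_1$ by time $C/n$. Integrating the lower bound in (9) up to $T$ gives
$$\Phi(t)\ge e^{-5\delta}kL_\epsilon-C\qquad(t\ge T).$$

The active set only shrinks, so it is eventually constant. Since $\delta$ can be taken arbitrarily small, its final size divided by $m$ is
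$$(1+o(1))\,V_0\,(kL_\epsilon)^{-p/(p-1)}=(A+o(1))\,L_\epsilon^{-1/\chi}.$$
This is (2). Any other neuron whose initial half-space meets a ball activates its own class at some time, and therefore never dies.

**An open set of initial directions.** The unit vector $-(c_++c_-)/(2b)$ has $d_\pm=r-b<0$. Along the geodesic from it to $-c_+$, the depth $d_+$ decreases, and $d_-(-c_+)>0$. So some unit vector $u_0$ has $d_-(u_0)=0$ and $d_+(u_0)<0$.

Choose $0<\eta<d_0$ with $\eta(1+1/d_0)<|d_+(u_0)|$, and consider the nonempty open cone
$$\{w:\|\hat w-u_0\|<\eta,\ d_-(w)>0\}.$$
A positive neuron that starts there has $d_-(w(0))<\eta$. As long as $d_+<0$, it moves only when $d_->0$, so (7) gives $\int\|g\|\le\eta/d_0$. Its direction therefore moves by at most $\eta/d_0$, and $d_+$ stays negative forever. Such a neuron never activates its own class. ∎

## Appendix C: Proofs of Theorems 2 and 3

### C.1 Upper bounds on the settling time

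Apply Lemma 3 with $T=T_j$, and suppose that a positive neuron $j$ is unsettled at some time $t>t_T$.

If it is favorable, let $a$ be a positive sample that it activates initially. Then $\|x_a\|\Lambda_a(t)>\tau_1(\mu)$, while $\langle w(t),\hat z_i\rangle\le0$ for some $i$. This contradicts Lemma 2(a).

Otherwise, $w(t_j^{\rm esc})\notin\mathcal S_-$ and $X_{\min}\int_{t_j^{\rm esc}}^t\lambda_{\min}>\tau_2(\mu)$. This contradicts Lemma 2(b).

Thus $t_j^*\le t_T\le e^\delta T_j$, which is the bound in Theorem 2. Taking $\delta=\frac14$ and using $N\le m$ gives part 1 of Theorem 3. ∎

### C.2 Eventual alignment

**Lemma 5.** *Let the data have unit norm. If a stranded positive neuron initially activates $a\in\mathcal I_+$, then $\Lambda_a(\infty)\le\tau_1(\sqrt\mu)$.*

*Proof.* Let $w$ be the neuron, and let $J$ be the set of positive samples that it never activates. By Lemma 2(a), $\Lambda_i(\infty)<\infty$ for every $i\in\mathcal I_+\setminus J$. In particular, $q_a$ is unbounded above. We will find a nonzero $u$ in the cone generated by $\{x_i\}_{i\in J}$ with $\cos(x_a,u)\ge\sqrt\mu$. Since $\langle w(t),u\rangle\le0$ for all $t$, Lemma 2(a) then proves the claim.

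Choose $t_0$ after which the set $\mathcal A$ of aligned positive neurons is constant. For $t\ge t_0$ put
$$M=\sum_{k\in\mathcal A}\|w_k\|^2,\qquad\beta=\sum_{k\in\mathcal A}\|w_k\|w_k,\qquad g_+=\sum_{i\in\mathcal I_+}\lambda_ix_i.$$
For $i\in\mathcal I_+$, write $q_i=\langle\beta,x_i\rangle+\Delta_i$. Only unaligned neurons contribute to $\Delta_i$.

While neuron $k$ is unaligned, $\langle s_kw_k,\hat z_1\rangle$ is bounded by Lemma 1(b) and grows at rate at least $\mu\|\dot w_k\|$. That part of its path therefore has finite length. Hence each $\Delta_i$ has bounded variation on $[t_0,\infty)$. Since $q_a$ is unbounded, $\|\beta\|\le M$, and $M$ is nondecreasing, we get $M\to\infty$.

By (1),
$$\langle g_+,\dot\beta\rangle=\sum_{k\in\mathcal A}\big(\langle w_k,g_+\rangle^2+\|w_k\|^2\|g_+\|^2\big)\ge2\|g_+\|\sum_{k\in\mathcal A}\|w_k\|\langle w_k,g_+\rangle=\|g_+\|\dot M.$$
Let $\mathcal L_+=\sum_{i\in\mathcal I_+}\ell(q_i)$. Using (3),
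$$\frac d{dt}\log\frac1{\mathcal L_+}\ge\sqrt\mu\;\frac{\sum_{i\in\mathcal I_+}\lambda_i}{\mathcal L_+}\;\dot M-C\sum_{i\in\mathcal I_+}|\dot\Delta_i|.$$

The last term is integrable and the fraction is bounded below, so $\mathcal L_+\to0$. The fraction then tends to $1$, which gives $\liminf M^{-1}\log(1/\mathcal L_+)\ge\sqrt\mu$. Because $e^{-q_a}\le C\mathcal L_+$, any limit point $u$ of $\beta/M$ satisfies $\langle u,x_a\rangle\ge\sqrt\mu$ and $\|u\|\le1$.

Finally, for $k\in\mathcal A$,
$$\frac{w_k(t)}{\sqrt{M(t)}}=\frac{w_k(t_0)}{\sqrt{M(t)}}+\sum_{i\in\mathcal I_+}x_i\int_{t_0}^t\lambda_i(s)\frac{\|w_k(s)\|}{\sqrt{M(t)}}\,ds.$$
The first term tends to zero. So do the terms with $i\notin J$, by dominated convergence. Hence $u$ lies in the closed cone generated by $\{x_i\}_{i\in J}$. ∎

Under the hypothesis of part 2 of Theorem 3, Lemma 3 applies with $\delta=\frac14$ and $T=\tau_1(\sqrt\mu)$. It gives $\Lambda_a(\infty)>\tau_1(\sqrt\mu)$ for every $a$. By Lemma 5, no favorable neuron is stranded. Favorable neurons cannot die, so they align. ∎

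### C.3 Sharpness of the two thresholds

Let $e_0,\dots,e_{k+1}$ be orthonormal. For $\nu\in(0,1)$ put
$$x_1=\nu e_0+\sqrt{1-\nu^2}\,e_{k+1},\qquad u_0=\frac{\nu x_1-e_0}{\sqrt{1-\nu^2}}.$$
These are orthogonal unit vectors. In both constructions below, $\tau<\tau_1(\nu)$. Fix $\tau'\in(\tau,\tau_1(\nu))$ and small $\delta,\kappa>0$ with $e^{2\delta}\tau/(1-\kappa)<\tau'$. The negative class consists of $m$ copies of $-x_1$.

**Late alignment.** Take $\nu=\mu$ and $k=0$. The positive class consists of $x_1$ and $m-1$ copies of $e_0$. These copies shield $x_1$ with $\rho=\mu$. Choose $\rho'\in(\frac\mu{1+\mu},\mu)$.

**Stranding.** If $\tau<\tau_1(\sqrt\mu)$, take $\nu>\sqrt\mu$ with $\tau<\tau_1(\nu)$. Take $k\ge2$ so large that $\mu+(1-\mu)/k<\nu\sqrt\mu$. The positive class consists of:

- the sample $x_1$;
- a set $Q$ containing $\lfloor\kappa m/k\rfloor$ copies of $\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_l$ for each $l\in[k]$;
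- enough copies of $e_0$ to make $m$ samples in total.

The correlations between distinct signed samples are $\mu$, $\sqrt\mu$, $\nu\sqrt\mu$ and $\nu$, so Assumption 1 holds. For the three kinds of positive sample, the ratio $\langle x_i,x_1\rangle/\langle x_i,\bar x_Q\rangle$ equals, respectively,
$$\frac1{\nu\sqrt\mu},\qquad\frac{\nu\sqrt\mu}{\mu+(1-\mu)/k},\qquad\frac\nu{\sqrt\mu}.$$
All three exceed $1$, and $Q$ contains at least a fixed fraction of the data. So $x_1$ is shielded with some $\rho>1$. Choose $\rho'\in(1,\rho)$.

**The slow neuron.** In both datasets, every positive sample other than $x_1$ has negative inner product with $u_0+sx_1$ exactly when $s<\sqrt{1-\nu^2}/\nu$. Moreover,
$$\int_0^{\sqrt{1-\nu^2}/\nu}\frac{ds}{\|u_0+sx_1\|}=\tau_1(\nu).$$

Let $U$ be the cone over the unit vectors $u$ that are close to $u_0$ and satisfy $\langle u,x_1\rangle>0$. A positive neuron that starts in $U$ activates only $x_1$. Until it activates another sample, it has the form $w(t)=\|w(0)\|(u+s(t)x_1)$, with
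$$\Lambda_1(t)=\int_0^{s(t)}\frac{ds}{\|u+sx_1\|}.$$
By continuity in $u$, we can choose $U$ so that the neuron activates only $x_1$ as long as $\Lambda_1(t)<\tau'$.

Let $U_\pm=\{w:\|\hat w\mp x_1\|<\mu/2\}$. Neurons of sign $\pm$ in $U_\pm$ are leaders. We also have $N_{\min}\ge(1-\kappa)m-1$. So for $e^{-\tau m}\le\epsilon\le\epsilon_0$, the time $\bar T$ of Lemma 4 satisfies
$$e^\delta\bar T\le\frac{e^{2\delta}\tau}{1-\kappa}+O(1/m).$$

In the stranding construction, Lemma 4 gives $\Lambda_1(\infty)<\tau'$ for large $m$. In the late alignment construction, it gives $\Lambda_1(m^\mu)<\tau'$ for large $m$, because $\mu(1-\rho')<\rho'$. This proves part 3 of Theorem 3. ∎

### C.4 Sharpness of the two times

For a fixed dataset, Lemma 3 shows that $\lambda_i\to1$ uniformly on bounded time intervals as $\epsilon\to0$. In the late alignment dataset with any fixed $m\ge2$, the slow neuron therefore has $\liminf_{\epsilon\to0}t_j^*\ge\tau'$. Since $\tau'<\tau_1(\mu)$ is arbitrary, $\tau_1(\mu)$ is optimal.

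For $\tau_2$, take $\nu\in(\mu,1)$, and put $\gamma=\sqrt{(1-\nu)/2}$ and $\gamma'=\sqrt{1-\nu^2-\gamma^2}$. Consider the unit vectors
$$z_1=(1,0,0),\quad z_2=(\cos\eta,\sin\eta,0),\quad z_3=(\nu,\gamma,\gamma'),\quad z_4=(\nu,-\gamma,\gamma'),$$
with labels $-,+,-,+$. Since $\langle z_3,z_4\rangle=\nu$, Assumption 1 holds for small $\eta>0$. Start a positive neuron at $\epsilon(-\gamma/\nu,1,0)$. It activates only sample 1, so it lies outside $\mathcal S_-$.

The vector $w/\epsilon$ first moves along $z_1$ to $(-\tan\eta,1,0)$, where it gains sample 2. After a further displacement $O(\eta)$ it loses sample 1. It then moves along $z_2$, and it gains sample 4 within distance $O(\eta)$ of $(\gamma/\nu,1,0)$. Only then does it settle. Letting $\epsilon\to0$ and then $\eta\to0$, its settling time tends to
$$\int_{-\gamma/\nu}^{\gamma/\nu}\frac{ds}{\sqrt{1+s^2}}=\tau_2(\nu).$$
Letting $\nu\downarrow\mu$ shows that $\tau_2(\mu)$ is optimal, which completes the proof of Theorem 2. ∎
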